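# Optimal execution in a fluid limit order book: a short proof via the supply curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Maglaras, Moallemi and Zheng on the cheapest way to buy a block of shares with limit and market orders in their fluid order book. We bound the number of shares that can be bought at or below each price, and observe that their policy meets all of these bounds at once. Besides the assumptions of their model, the proof uses one condition: sell market orders arrive no faster at any higher bid that the trader can bring about than at the initial bid. The original statement omits this condition and is false without it. We show that no weaker condition on these rates makes the theorem true for all order sizes, horizons and ask-side rates.

## 1. Introduction

A buyer who has a few minutes to complete an order in an electronic market has three sources of liquidity. She can join the queue at the best bid and wait for sellers. She can take the shares displayed on the ask side. She can also take new shares as they arrive at the best ask. These sources interact, because emptying an ask queue moves both quotes, and so changes the price and the speed at which her limit order fills.

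Maglaras, Moallemi and Zheng (2015), henceforth MMZ, study this decision in a fluid queueing model. The deeper ask queues start in equilibrium, and the best ask is replenished at the same net rate at every price. Their main result, Theorem 1, prescribes the largest limit order that can fill in time, an initial block and a steady flow of market orders at the best ask, and a final "cleanup" trade at higher prices. They derive it from three subproblems. The first is a minimum-time control problem at one price. The second allocates market orders across prices, and is solved by a case analysis and an exchange argument that locate the highest price used. The third sizes the limit order.

In this paper we replace that decomposition by a single comparison. The cost of a policy is determined by the function $F(x)$ that counts the shares bought at prices up to $x$, and a larger $F$ means a lower cost. Specifically, the contributions are the following: (a) We prove the theorem by showing that the MMZ policy maximizes $F(x)$ for every $x$, provided that no reachable bid attracts sell market orders faster than the initial bid. The proof needs no exchange argument and never locates the highest price used by a competing policy. It also gives uniqueness, the feasible order sizes and the optimal cost. (b) We show that this rate condition, which MMZ do not state, is exactly what the sell rates must satisfy for the theorem to hold for all values of the other parameters. (c) The theorem concerns a reduced problem in which the queue left at the best ask is infinitesimal. Under the same condition, our comparison also solves the original control problem with a small positive minimum queue length.

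**Literature review.** The queueing description of an order book used here goes back to Cont et al. (2010). Policies consisting of a block, a flow and another block appear for resilient order books in Obizhaeva and Wang (2013) and Alfonsi et al. (2010). Cont and Kukanov (2017) study the split between limit and market orders under random queue outflows, and emphasize that limit orders have a bounded capacity.

The closest work is MMZ itself, and we know of no other proof of its theorem. The model and the policy are theirs. So are the two elementary calculations behind our lemmas, namely the flow balance at an ask queue (their (A.3)) and the draining time of the bid queue at a fixed price (in their Lemma 4). We prove both in a form that allows the quotes to move, and use none of their results.

The method of bounding cumulative quantities and exhibiting one solution that attains every bound is classical. It underlies the greedy algorithm for polymatroids (Edmonds, 1970) and the treatment of priority queues through conservation laws (Federgruen and Groenevelt, 1988; Shanthikumar and Yao, 1992). What we add is its application to limit and market orders jointly in this model.

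The rest of the paper proceeds as follows. Section 2 recalls the model and Section 3 the execution problem. Section 4 presents the theorem. Section 5 examines the rate condition and the minimum queue length. All proofs are in the Appendix.

## 2. The Limit Order Book

We recall the part of the MMZ model that affects a buyer's cost.

**Prices and queues.** The prices are $p_1<\cdots<p_N$. The best bid and best ask at time $t$ are at levels $b_t<a_t$. Before trading begins they are at levels $b$ and $a$, the best-bid queue holds $B>0$ shares, and the ask queue at level $i\ge a$ holds $q_i>0$ shares. We write $Q_i(t)$ for the length of that ask queue at time $t$.

**Order flow.** Resting orders of other participants are canceled at rate $\gamma>0$ per share. Sell limit orders arrive at rate $\lambda_i$ at each level $i\ge a_t$. Sell market orders arrive at rate $\mu_i\ge0$ when the best bid is at level $i$, and $\mu_b>0$. (MMZ write $\lambda_i^s$ and $\mu_i^s$.) The following combines their Assumptions 4 and 6, and is in force throughout.

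**Assumption 1 (Ask Side).** *For $i>a$, $q_i=\lambda_i/\gamma$. When the best ask is at level $i$, other participants send buy market orders at rate $\lambda_i-\kappa\ge 0$, where $\kappa>0$ does not depend on $i$.*

Positivity of $\kappa$ and $\mu_b$ is implicit in MMZ, whose formulas divide by both.

**Market orders.** The trader's cumulative market orders $S(t)$ consist of finitely many blocks and a flow at rate $r(t)\ge0$. A block removes shares from the ask queues in increasing order of price. Between blocks,

$$
\dot Q_i(t)=\begin{cases}\kappa-r(t)-\gamma Q_i(t), & i=a_t,\\ \lambda_i-\gamma Q_i(t), & i>a_t.\end{cases}\tag{1}
$$

An emptied ask queue stays empty, and the best ask moves up. The bid queues move with it and keep their priorities, so $b_t=b+a_t-a$.

**Limit orders.** At time $0$ the trader posts $S_L$ shares at the best bid. The quantity $Q^0(t)$ ahead of her satisfies

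$$
Q^0(0)=B,\qquad \dot Q^0(t)=-\mu_{b_t}-\gamma Q^0(t)\quad\text{while }Q^0(t)>0,\tag{2}
$$

and then stays at zero. From that time on, her unfilled quantity $Q_L(t)$ executes at rate $\mu_{b_t}$ and price $p_{b_t}$ until it is exhausted.

## 3. The Optimal Execution Problem

The trader must buy $C>0$ shares by time $T>0$. A policy $(S_L,S(\cdot))$ is *admissible* if it buys exactly $C$ shares, no block exceeds the available shares, and the ask side is nonempty before $T$. Posted shares that never fill affect neither the cost nor the quotes, so we take $S_L$ to be the number filled.

**Objective function.** If $C_i$ shares are bought by market orders at level $i$, the cost is

$$
P=\int_0^T p_{b_t}\,\mu_{b_t}\mathbf 1\{Q^0(t)=0,\ Q_L(t)>0\}\,dt+\sum_{i=a}^N p_iC_i.\tag{3}
$$

The quantities $C_i$ are limited by the balance of flows at each ask queue.

**Lemma 1 (Market Order Capacity).** *Suppose that an admissible policy keeps the best-ask queue at or above $\varepsilon\ge0$ before $T$. Let $d_i$ be the time that the best ask spends at level $i$. Then $C_i\le q_i+(\kappa-\gamma\varepsilon)d_i$.*

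For small $\varepsilon>0$, this amount is collected by a block of $q_i-\varepsilon$ shares, a flow at rate $\kappa-\gamma\varepsilon$, and a closing block of $\varepsilon$ shares. Indeed, by (1), that flow holds the queue at $\varepsilon$. MMZ treat $\varepsilon$ as infinitesimal. Buying $C_i$ shares at level $i$ then means a block of size $\min\{C_i,q_i\}$, followed by a flow at rate $\kappa$ for the time

$$
l_i:=(C_i-q_i)^+/\kappa .
$$

**The reduced problem.** Let $n$ be the highest level with $C_n>0$, with $n=a$ if there is none. The theorem concerns problem (17)–(24) of MMZ, which is to minimize (3) over $S_L,C_a,\dots,C_N\ge0$ subject to

$$
S_L+\sum_{i=a}^N C_i=C,\tag{4}
$$

$$
S_L\le\int_0^T\mu_{b_t}\mathbf 1\{Q^0(t)=0\}\,dt,\tag{5}
$$

$$
\sum_{i=a}^N l_i\le T,\tag{6}
$$

$$
C_i\ge q_i\quad\text{for }a\le i<n,\tag{7}
$$

$$
b_t=b+\min\{0\le j\le N-a:\ l_a+\cdots+l_{a+j}>t\},\tag{8}
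$$

where $Q^0$ and $Q_L$ evolve as in Section 2.

Formula (8) leaves $b_t$ undefined once the market orders are complete. For such $t$ we set $b_t=b+n-a$, so that the ask remains at the last level used. Proposition 2 below justifies this reading in the order book itself.

## 4. The Optimal Execution Policy

The argument has two steps: (a) We bound the quantity that the limit order can fill. (Lemma 2.) (b) We combine this with (6) into a supply curve that bounds every feasible policy and is attained by one of them. (Theorem 1.)

The first step needs the following condition. It holds, in particular, when the rate of sell market orders does not depend on the price.

**Assumption 2 (Bid Side).** *$\mu_{b+k}\le\mu_b$ for $1\le k\le N-a$.*

Define

$$
\theta:=\frac1\gamma\log\Big(1+\frac{\gamma B}{\mu_b}\Big),\qquad L:=\mu_b\,(T-\theta)^+.\tag{9}
$$

**Lemma 2 (Limit Order Capacity).** *If $\mu_{b_t}\le\mu_b$ for all $t<T$, then the integral in (5) is at most $L$. If $b_t=b$ for all $t<T$, then it equals $L$.*

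Set $u_a:=q_a+\kappa T$ and $u_i:=q_i$ for $i>a$. The *supply curve* is

$$
G(x):=L+\sum_{i\ge a:\ p_i\le x}u_i,\qquad p_b\le x\le p_N.\tag{10}
$$

For $x\ge p_a$ it counts $L$ shares from the limit order, the displayed shares priced at most $x$, and $\kappa T$ new shares. The term $\kappa T$ appears only once because the levels share a single time budget.

**Theorem 1 (Optimal Policy).** *Under Assumptions 1 and 2, for any $C,T>0$, problem (3)–(8) is feasible if and only if $C\le G(p_N)$. In that case its unique optimal solution is the following:*

*(a) the limit order has size $S_L^*=\min\{L,C\}$;*

*(b) the market order quantities are*

$$
C_i^*=\min\Big\{u_i,\ C-S_L^*-\sum_{m=a}^{i-1}C_m^*\Big\},\qquad i=a,\dots,N;
$$

*(c) the purchases at $p_a$ consist, up to the infinitesimal residue, of a block of size $\min\{C_a^*,q_a\}$ at time $0$ and a flow at rate $\kappa$ until $\tau:=(C_a^*-q_a)^+/\kappa\le T$;*

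*(d) any purchases above $p_a$ form one block at time $\tau$, and $\tau=T$ if there are any.*

*For every $x$, this solution maximizes the number of shares bought at prices at most $x$. Its cost is*

$$
P^*=p_bC+\int_{p_b}^{p_N}\big(C-G(x)\big)^+dx.\tag{11}
$$

Parts (a)–(d) are those of Theorem 1 in MMZ. The proof uses Assumption 2 only to show that every feasible solution has $S_L\le L$. For arbitrary sell rates and $C\le G(p_N)$, it therefore still shows that (a)–(d) is the unique optimum among solutions with $S_L\le L$. By Lemma 2, these include all solutions that leave the bid unchanged before $T$.

## 5. Robustness Checks

The two results of this section are not needed for the proof of Theorem 1.

**Effect of the sell rates.** When MMZ size the limit order, they take $b_t=b$ from their solution of the problem with market orders only. This overlooks that a trader may profit from raising the bid in order to speed up her limit order.

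For example, take $N=4$, $p_i=i$, $b=1$, $a=2$, $\gamma=B=\kappa=1$ and $\lambda_i=q_i=2$. Let $\mu_1=1$ and $\mu_i=2$ for $i\ge2$. All assumptions of MMZ hold if buy limit orders, whose rates do not enter the problem, arrive at rate $3$. Set

$$
T=\log2,\qquad L'=2\log(4/3),\qquad C=4+\log 2+L'.
$$

Here $L=0$, so (a)–(b) give $(C_2,C_3,C_4)=(2+\log2,\,2,\,L')$, at cost $10+2\log2+4L'$.

Now take $S_L=L'$ and $(C_2,C_3,C_4)=(2,\,2+\log 2,\,0)$ instead. Then (8) gives $b_t=2$ for all $t<T$, with no appeal to our convention. The queue ahead of the trader drains at time $\log(3/2)$, so exactly $L'$ shares fill, at price $2$. This solution is feasible and costs $10+3\log2+2L'$, which is lower by $\log(128/81)>0$.

The theorem as printed in MMZ is therefore false. The same construction applies whenever Assumption 2 fails.

**Proposition 1 (Necessity of the Rate Condition).** *Fix all parameters other than $C$, $T$ and $\kappa$, and suppose that Assumption 2 fails. Then there are $C,T,\kappa>0$ satisfying Assumption 1 such that (3)–(8) is feasible, but the quantities (a)–(b) either total less than $C$ or are strictly suboptimal.*

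**Effect of the minimum queue length.** We now return to the order book of Section 2, where no quantity is infinitesimal. Let $\kappa_\varepsilon:=\kappa-\gamma\varepsilon$. Define $G_\varepsilon$, $C_i^\varepsilon$ and $P^*_\varepsilon$ by (10), (b) and (11), with $\kappa_\varepsilon$ in place of $\kappa$ in $u_a$.

**Proposition 2 (Optimality in the Order Book).** *Under Assumptions 1 and 2:*

*(i) Every admissible policy costs at least $P^*$.*

*(ii) Let $0<\varepsilon<\min\{q_a,\kappa/\gamma\}$ and $C\le G_\varepsilon(p_N)$. Among admissible policies that keep the best-ask queue at or above $\varepsilon$ before $T$, the minimum cost is $P_\varepsilon^*$. It is attained by the limit order $S_L^*$ together with*

$$
S(t)=\min\{C_a^\varepsilon,\ q_a-\varepsilon+\kappa_\varepsilon t\}\quad(0\le t<T),\qquad S(T)=C-S_L^*.\tag{12}
$$

*(iii) If $C<G(p_N)$, then $P^*$ is the infimum of the cost over all admissible policies.*

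For the same quantities, (12) differs from the MMZ trajectory only in the timing of at most $\varepsilon$ shares. The difference matters when $q_a\le C_a^\varepsilon<q_a+\kappa_\varepsilon T$. Their trajectory then empties the best ask before $T$, which raises the price of any part of the limit order that is still unfilled.

## A. Proofs

**Proof of Lemma 1.** Queue $i$ rests at its equilibrium $q_i$ while $a_t<i$, and is empty while $a_t>i$. Integrating (1) and subtracting the blocks gives

$$
0\le Q_i(T)=q_i-C_i+\int_0^T\big(\kappa-\gamma Q_i(t)\big)\mathbf 1\{a_t=i\}\,dt\le q_i-C_i+(\kappa-\gamma\varepsilon)d_i.\qquad\blacksquare
$$

**Proof of Lemma 2.** By (2), until $Q^0$ reaches zero the function $e^{\gamma t}(\mu_b+\gamma Q^0(t))$ has derivative $\gamma e^{\gamma t}(\mu_b-\mu_{b_t})\ge0$. Its initial value is $\mu_be^{\gamma\theta}$, so up to that time

$$
\gamma Q^0(t)\ge\mu_b\big(e^{\gamma(\theta-t)}-1\big).
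$$

Hence the integrand in (5) is zero before $\theta$ and at most $\mu_b$ afterwards. If $b_t=b$ for all $t<T$, the displayed inequality is an equality, and the integrand equals $\mu_b$ on $[\theta,T)$. ∎

**Proof of Theorem 1.** For a feasible solution, let $F(x)$ be the number of shares bought, by orders of either type, at prices at most $x$. By (4) and (5), $C$ shares are bought in all. Each has a price $p\in[p_b,p_N]$, and $p=p_b+\int_{p_b}^{p_N}\mathbf 1\{x<p\}\,dx$. Summing over the shares,

$$
P=p_bC+\int_{p_b}^{p_N}\big(C-F(x)\big)\,dx.\tag{A.1}
$$

*Bound.* Assumption 2 and Lemma 2 give $S_L\le L$. For $p_b\le x<p_a$ only limit orders count, so $F(x)\le L=G(x)$. For $x\ge p_a$, the inequality $C_i\le q_i+\kappa l_i$ and (6) give

$$
F(x)\le L+\sum_{i\ge a:\ p_i\le x}(q_i+\kappa l_i)\le G(x).\tag{A.2}
$$

Thus $F\le\min\{C,G\}$. In particular, feasibility requires $C=F(p_N)\le G(p_N)$.

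*Attainment.* Suppose that $C\le G(p_N)$. Rules (a)–(b) fill the capacities $L,u_a,\dots,u_N$ in order until the total is $C$, so (4) and (7) hold. They give $l_a=\tau\le T$ and $l_i=0$ for $i>a$, with $l_a=T$ unless $n=a$. This yields (6), the schedule (c)–(d), and $b_t=b$ for all $t<T$. By Lemma 2, (5) holds and the limit order fills entirely at $p_b$. Hence $F=\min\{C,G\}$ for this solution. By (A.1), it is optimal and has cost (11).

*Uniqueness.* By (A.1), any optimal solution has $F=\min\{C,G\}$ almost everywhere. Both sides are right-continuous and equal $C$ at $p_N$, so they agree on $[p_b,p_N]$. Then $S_L\ge F(p_b)=\min\{C,L\}\ge S_L$. Thus $S_L=S_L^*$, the limit order fills entirely at $p_b$, and each $C_i$ is the jump of $\min\{C,G\}$ at $p_i$, which is $C_i^*$. ∎

**Proof of Proposition 1.** Suppose that $\mu_{b+k}>\mu_b$, where $1\le k\le N-a$. Take $T=\theta$, so that $L=0$. Let $L'$ be given by (9) for this $T$, with $\mu_{b+k}$ in place of $\mu_b$. The draining time is then strictly shorter, so $L'>0$. Set

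$$
S_L=L',\qquad C_i=q_i\ \ (a\le i<a+k),\qquad C_{a+k}=q_{a+k}+\kappa T,
$$

let all other $C_i$ be zero, and let $C$ be the total. Then $l_{a+k}=T$ and $b_t=b+k$ for all $t<T$. The equality case of Lemma 2, with $b+k$ in place of $b$, gives (5), so this solution is feasible.

Rules (a)–(b) buy the same displayed quantities $q_a,\dots,q_{a+k}$. They buy the $\kappa T$ further shares at $p_a$ rather than $p_{a+k}$, and they leave $L'$ shares to be bought above $p_{a+k}$. If the higher levels hold fewer than $L'$ shares, the order is not completed. Otherwise the cost exceeds that of the solution above by at least

$$
L'(p_{a+k}-p_{b+k})-\kappa T(p_{a+k}-p_a).
$$

The first term is positive, and neither $L'$ nor $T$ depends on $\kappa$. The difference is therefore positive for all sufficiently small $\kappa>0$, and such $\kappa$ satisfy Assumption 1. ∎

**Proof of Proposition 2.** Every admissible policy satisfies (4), (5) and (A.1), and has $S_L\le L$ by Lemma 2. Suppose that it keeps the best-ask queue at or above $\varepsilon\in[0,\kappa/\gamma)$ before $T$. By Lemma 1 and $\sum_i d_i=T$, the argument for (A.2) applies with $\kappa_\varepsilon d_i$ in place of $\kappa l_i$. Hence $F\le\min\{C,G_\varepsilon\}$ and $P\ge P_\varepsilon^*$. The case $\varepsilon=0$ is (i).

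For (ii), it remains to show that (12) attains this bound. It has $Q_a(0)\ge\varepsilon$ and $r\le\kappa_\varepsilon$, so by (1),

$$
\frac{d}{dt}(Q_a-\varepsilon)=\kappa_\varepsilon-r-\gamma(Q_a-\varepsilon)\ge-\gamma(Q_a-\varepsilon).
$$

Thus $Q_a\ge\varepsilon$ on $[0,T)$, and the quotes do not move before $T$. By Lemma 2, the limit order fills entirely at $p_b$.

If $C_a^\varepsilon\le q_a-\varepsilon+\kappa_\varepsilon T$, then level $a$ is not filled to capacity, so $S(T^-)=C_a^\varepsilon=C-S_L^*$ and there is no final block. Otherwise $S(t)=q_a-\varepsilon+\kappa_\varepsilon t$ and $Q_a(t)=\varepsilon$ throughout $[0,T)$. The final block then finds $\varepsilon$ shares at $p_a$ and $q_i$ shares at each higher level, which suffice because $C\le G_\varepsilon(p_N)$. It takes them in order of price. In both cases the policy is admissible and buys $C_i^\varepsilon$ shares at each level $i$, so $F=\min\{C,G_\varepsilon\}$ and $P=P^*_\varepsilon$.

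For (iii), note that $G-G_\varepsilon=\gamma\varepsilon T$ on $[p_a,p_N]$, and that the two curves agree below $p_a$. If $C<G(p_N)$, then (ii) applies for all small $\varepsilon>0$, and

$$
0\le P_\varepsilon^*-P^*\le\gamma\varepsilon T\,(p_N-p_a).
$$

Letting $\varepsilon\downarrow0$ and using (i) completes the proof. ∎
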